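# A COMPARISON THEOREM FOR LARGE DEVIATION PROBABILITIES OF U-STATISTICS OF NON-I.I.D. OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** For a U-statistic with a bounded kernel and arbitrary independent observations, the tail probability is at most a constant times that for an i.i.d. sample from the averaged distribution. This holds at every level where the i.i.d. tail meets a rough regularity condition. When the i.i.d. large deviation exponents exist, it covers almost every level with a positive finite exponent. The constant depends only on the degree and the regularity bound. A version with a small shift of the level holds at all levels.

*AMS subject classification:* 60F10, 60E15.

*Key words and phrases:* Large deviation, U-statistic, non-identical distributions, Hoeffding's comparison theorem.

## 1. INTRODUCTION

Dasgupta (1984) proposed to reduce the large deviations of a U-statistic of non-i.i.d. observations to a case already understood, that of its Hoeffding projection. This reduction fails even for bounded kernels. For symmetric $\pm1$ observations and the kernel $x+y+xy$ one has $U_n=2\bar X+\bar X^2+O(1/n)$, while the projection is $2\bar X$. The two tails have different exponents at every level in $(0,2)$.

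The true i.i.d. exponents were studied by Eichelsbacher and Löwe (1995), Nikitin and Ponikarov (1999), and Eichelsbacher and Schmock (2002). For inhomogeneous problems there are variational formulas accurate to a factor $e^{o(n)}$; see Chatterjee and Dembo (2016) and Bhattacharya, Deb and Mukherjee (2022). Here we prove a reduction of another kind, which keeps the statistic and makes the observations identically distributed.

Let $X_1,\dots,X_n$ be independent with laws $\mu_1,\dots,\mu_n$ on any measurable space. Let $Y_1,\dots,Y_n$ be i.i.d. with law $\bar\mu=n^{-1}\sum\mu_i$. For a symmetric kernel $\phi$ of degree $r\le n$ put

$$U_n(x)=\binom nr^{-1}\sum_{i_1<\dots<i_r}\phi(x_{i_1},\dots,x_{i_r}),$$

$$P_n(a)=P(U_n(X)\ge a),\qquad P_n^*(a)=P(U_n(Y)\ge a).$$

Suppose $0\le\phi\le1$. The main result (Theorem 2) gives, for each $\beta>0$, constants $\eta>0$ and $C$ depending only on $\beta$ and $r$, such that

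$$P_n(a)\le C\,P_n^*(a) \tag{1.1}$$

whenever

$$P_n^*(a-u)\le e^{\beta nu}\,P_n^*(a)^{1-\eta}\quad\text{for all }u\ge0. \tag{1.2}$$

Because of the power $1-\eta$, condition (1.2) can be checked from logarithmic asymptotics alone. If the i.i.d. exponents $I(a)$ exist, it holds for large $n$, with a suitable $\beta$, at almost every $a$ with $0<I(a)<\infty$. For a non-degenerate kernel, (1.1) also holds throughout a range of levels extending a fixed distance beyond the mean, once $n$ is large.

The laws $\mu_i$ may be mutually singular. Since equal laws are one admissible choice, (1.1) gives the exact order of the largest tail compatible with a given $\bar\mu$. We prove it for all symmetric statistics whose first and second differences are of the same orders as those of $U_n$. The constant cannot be replaced by $1+o(1)$, and some condition on the level is necessary.

The prototype is Hoeffding's (1956) theorem that the binomial law has the largest tails among Bernoulli sums with a given mean. Sen (1969) treated U-statistics on the scale of the central limit theorem, and Bretagnolle (1981) treated the Kolmogorov–Smirnov statistic. For laws $\mu_i$ at bounded divergence from each other, the $\chi^2$ bound of Han and Niles-Weed (2024) applies to all symmetric events. It gives $P_n\le C\sqrt{P_n^*}$, which loses half of the exponent. We know of no earlier bound of the form (1.1) for general U-statistics in the large deviation range.

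Like Dasgupta, we estimate the remainder in the Hoeffding decomposition. We do so under a conjugate law, and for only a small fraction of the observations, the others being held fixed. The resulting comparison needs no non-degeneracy assumption. It can therefore be applied conditionally, one block after another, and the non-convex variational problem for the whole sample never has to be solved.

## 2. BOUNDS FOR THE REMAINDER UNDER WEAK INTERACTION

For a measurable function $f$ of $m$ variables, let $\Delta_if$ be the difference obtained by substituting two arbitrary points for the $i$-th variable. Write $f\in\mathcal F_m(b)$ if, for all choices of the points,

$$|\Delta_if|\le1,\qquad |\Delta_i\Delta_jf|\le b/m\quad(i\ne j). \tag{2.1}$$

Classes of this kind were studied by Maurer (2019). If $0\le\phi\le1$, counting the terms that contain one or two given indices shows that $(n/r)U_n\in\mathcal F_n(2r)$. The same is true for the corresponding V-statistic.

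Write $\nu f=\int f\,d\nu$, let $H$ denote relative entropy, and put $\|\nu-\nu'\|=\sup_A|\nu(A)-\nu'(A)|$. By the Jordan decomposition, (2.1) implies

$$\Big|\iint f\,d(\nu_i'-\nu_i)\,d(\nu_j'-\nu_j)\Big|\le\frac bm\,\|\nu_i'-\nu_i\|\,\|\nu_j'-\nu_j\| \tag{2.2}$$

for probability measures acting on variables $i\ne j$.

**Throughout Sections 2 and 3, $\beta>0$ is fixed, $\varepsilon=1/(48\beta)$ and $f\in\mathcal F_m(\varepsilon)$.** The positive constants $c,C$ may change from line to line. They, and the constants implicit in $\asymp$, depend only on $\beta$.

Given a product law $\nu=\otimes\nu_i$, let $g_i(x_i)$ be the integral of $f-\nu f$ over all variables but the $i$-th. Define

$$L=\sum_i g_i(x_i),\qquad R=f-\nu f-L,\qquad \sigma^2=\nu(L^2). \tag{2.3}$$

Each $g_i$ has mean zero and oscillation at most 1. The integral of $R$ over all variables but one vanishes identically.

Let $Z$ have law $\nu$, let $Z^{(i)}$ be $Z$ with $Z_i$ replaced by an independent copy $Z_i'$, and put $D_iF=F(Z)-F(Z^{(i)})$. Expectations and $L_p$ norms in this section refer to these variables. The moment bounds below are of a known type (cf. Bobkov, Götze and Sambale, 2019).

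**Lemma 2.1:** *For $p\ge2$,*

$$\|D_iR\|_p\le\varepsilon\sqrt{p/m},\qquad \|R\|_p\le\varepsilon p,\qquad Ee^{8\beta|R|}\le2. \tag{2.4}$$

*For every product law $\nu'$,*

$$|\nu'R|\le\tfrac{\varepsilon}{4}H(\nu'|\nu). \tag{2.5}$$

*If $\nu'\propto e^{tL}\nu$ with $|t|\le2\beta$, then*

$$H(\nu'|\nu)\asymp H(\nu|\nu')\asymp t\,\nu'L\asymp t^2\sigma^2. \tag{2.6}$$

*Proof:* Martingale differences satisfy $\|\sum d_j\|_p^2\le(p-1)\sum\|d_j\|_p^2$ (Rio, 2009). Given $Z_i$ and $Z_i'$, the variable $D_iR$ is centred, and its martingale differences are bounded by $\varepsilon/m$. This gives the first bound in (2.4). The $i$-th martingale difference of $R$ is $E(D_iR\mid Z_1,\dots,Z_i)$, which gives the second. Hence $E|R|^k/k!\le(e\varepsilon)^k$ for all $k\ge0$, and the third follows since $8e\beta\varepsilon<1/2$.

Let $F(t)$ be the integral of $R$ under $\otimes(\nu_i+t(\nu_i'-\nu_i))$, $0\le t\le1$. Then $F(0)=F'(0)=0$. By (2.2) and Pinsker's inequality,

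$$|F''|\le\frac{\varepsilon}{m}\Big(\sum_i\|\nu_i'-\nu_i\|\Big)^2\le\frac\varepsilon2H(\nu'|\nu).$$

This proves (2.5).

Finally let $\Lambda(t)=\log\nu(e^{tL})$, so that $\Lambda(0)=\Lambda'(0)=0$. For $|t|\le2\beta$ each tilted factor has a density between $e^{-2\beta}$ and $e^{2\beta}$ with respect to $\nu_i$. Therefore $\Lambda''(t)\asymp\sigma^2$. The first three quantities in (2.6) are $t\Lambda'-\Lambda$, $\Lambda$ and $t\Lambda'$. ∎

**Lemma 2.2:** *Let $|\lambda|\le2\beta$. For every real $u$,*

$$E(e^{\lambda R};\ u\le f\le u+1)\le C/(1+\sigma). \tag{2.7}$$

*There is $y_0=y_0(\beta)\ge1$ such that, for $y_0\le y\le\sigma$ and either sign,*

$$E(e^{\lambda R};\ 0\le\pm(f-\nu f)\le y)\ge cy/\sigma. \tag{2.8}$$

*Proof:* Put $M=e^{\lambda R}$, so that $\|M\|_4\le2$. For (2.7) we may assume $\sigma\ge1$. We use a weighted form of the concentration argument of Stein's method. Let $A=\{u\le f\le u+1\}$, and let $\chi(v)$ be $v-u-\frac12$ truncated to $[-\frac32,\frac32]$. By exchangeability of $Z_i$ and $Z_i'$,

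$$\tfrac12\sum_iE\big[D_iL\;D_i(M\chi(f))\big]=E[LM\chi(f)]\le3\sigma. \tag{2.9}$$

Now $D_i\chi(f)=\theta_i(D_iL+D_iR)$, where $0\le\theta_i\le1$ and $\theta_i=1$ on $A$. Also $|D_iR|\le2$, so $|D_iM|\le CM|D_iR|$. Consequently

$$D_iL\;D_i(M\chi(f))\ge M1_A(D_iL)^2-CM|D_iL||D_iR|.$$

By (2.4),

$$\sum_iE\,M|D_iL||D_iR|\le\sum_i\|M\|_4\|D_iL\|_2\|D_iR\|_4\le C\sigma.$$

Thus $E(M1_AV)\le C\sigma$, where $V=\frac12\sum(D_iL)^2$. The summands of $V$ are independent and bounded by 1, so $EV=\sigma^2$ and $\operatorname{Var}V\le\sigma^2$. It follows that $\sigma^2E(M1_A)\le C\sigma$, which is (2.7).

For (2.8) we use Theorem 2.1 of Chen and Shao (2007). Let $W=\sum\xi_i(Z_i)$ have centred summands and variance 1, let $T$ be a function of $Z$, and let $T_i$ be a function of $(Z_j)_{j\ne i}$. Then the Kolmogorov distance of $W+T$ from the standard normal law is at most

$$C_0\sum E|\xi_i|^3+E|WT|+\sum E|\xi_i(T-T_i)|,$$

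with $C_0$ absolute. Take $\xi_i=g_i/\sigma$, $T=R/\sigma$ and $T_i=E(T\mid Z_j,\ j\ne i)$. By (2.4) the bound is at most $C/\sigma$.

The event $B$ in (2.8) therefore has probability at least $(y/5-C)/\sigma$, which is at least $y/(10\sigma)$ if $y_0$ is large. By (2.7), $E(e^{-\lambda R};B)\le Cy/\sigma$. Now (2.8) follows from $P(B)^2\le E(e^{\lambda R};B)\,E(e^{-\lambda R};B)$. ∎

**Lemma 2.3:** *If $f$ is symmetric and $\bar\nu=m^{-1}\sum\nu_i$, then $|\nu f-\bar\nu^{\otimes m}f|\le\varepsilon/4$.*

*Proof:* Let $\nu_i^t=\bar\nu+t(\nu_i-\bar\nu)$ and $F(t)=(\otimes\nu_i^t)f$. Differentiate, write $\nu_i-\bar\nu=m^{-1}\sum_j(\nu_i-\nu_j)$, and combine the terms $(i,j)$ and $(j,i)$ by symmetry. This gives

$$F'(t)=-\frac tm\sum_{i<j}\Big((\nu_i-\nu_j)^{\otimes2}\otimes\bigotimes_{k\ne i,j}\nu_k^t\Big)f.$$

By (2.2), $|F'(t)|\le t\varepsilon/2$. Integrate over $[0,1]$. ∎

## 3. TAIL ESTIMATES UNDER WEAK INTERACTION

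Fix a product law $\mu=\otimes\mu_i$ and a real level $s$. Define the tail and the smoothed tail by

$$p=\mu(f\ge s),\qquad w_\alpha=\mu\big(e^{-\alpha(s-f)_+}\big)=\int_0^\infty\alpha e^{-\alpha u}\mu(f\ge s-u)\,du. \tag{3.1}$$

We first construct conjugate laws. Centring at a solution of the mean-field equation is a familiar device (Bolthausen, 1986).

**Lemma 3.1:** *For $0\le\lambda\le2\beta$ there is a unique product law $\nu=\nu^\lambda$ with $\nu\propto e^{\lambda L}\mu$, where $L$ is computed under $\nu$ itself. The map $\lambda\mapsto\nu^\lambda f$ is continuous. Let $R$ and $\sigma=\sigma_\lambda$ be as in (2.3), and put $G(\lambda)=\lambda\nu f-H(\nu|\mu)$. Then*

$$e^{\lambda f}\,d\mu=e^{G(\lambda)+\lambda R}\,d\nu. \tag{3.2}$$

*Every product law $\nu'$ with $H(\nu'|\mu)<\infty$ satisfies*

$$\tfrac12H(\nu'|\nu)\le G(\lambda)-\lambda\nu'f+H(\nu'|\mu)\le2H(\nu'|\nu). \tag{3.3}$$

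*Moreover,*

$$H(\nu|\mu)\asymp G(\lambda)-\lambda\mu f\asymp\lambda^2\sigma_\lambda^2. \tag{3.4}$$

*Proof:* On product laws use the complete metric $d(\nu,\nu')=\max_i\|\nu_i-\nu_i'\|$. Let $T_\lambda\nu\propto e^{\lambda L}\mu$, with $L$ computed under $\nu$. Changing one factor at a time, (2.1) shows that the oscillation of $g_i-g_i'$ is at most $\varepsilon d(\nu,\nu')$.

The distance between laws proportional to $e^v\mu_i$ and $e^{v'}\mu_i$ is at most the oscillation of $v-v'$, as one sees by differentiating along the segment from $v$ to $v'$. Hence

$$d(T_\lambda\nu,T_{\lambda'}\nu')\le\tfrac1{24}d(\nu,\nu')+|\lambda-\lambda'|.$$

The contraction principle gives existence, uniqueness and continuity.

Since $\nu L=0$, we have $\log(d\nu/d\mu)=\lambda L+H(\nu|\mu)$, which is (3.2). Take logarithms in (3.2) and integrate against $\nu'$. The middle member of (3.3) is seen to equal $H(\nu'|\nu)-\lambda\nu'R$, so (2.5) proves (3.3). Finally $\mu\propto e^{-\lambda L}\nu$, so (3.4) follows from (2.6) and from (3.3) with $\nu'=\mu$. ∎

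Let $\alpha\in\{\beta,2\beta\}$. Call $\lambda\in[0,\alpha]$ *adapted* to $\alpha$ if one of the following holds:

- $\nu^\lambda f=s$;
- $\lambda=0$ and $\mu f\ge s$;
- $\lambda=\alpha$ and $\nu^\alpha f\le s$.

By continuity an adapted value exists.

**Lemma 3.2:** *For $0\le\lambda\le\alpha$ put $\kappa=\min(\lambda,\alpha-\lambda)$. Then*

$$w_\alpha\le C\,\frac{e^{G(\lambda)-\lambda s}}{1+\kappa\sigma_\lambda}. \tag{3.5}$$

*If $\lambda$ is adapted, then*

$$w_\alpha\ge c\,\frac{e^{G(\lambda)-\lambda s}}{1+\kappa\sigma_\lambda}. \tag{3.6}$$

*If in addition $\nu^\lambda f\ge s$ and $\sigma_\lambda\ge y_0$, then*

$$p\ge c\,\frac{e^{G(\lambda)-\lambda s}}{1+\lambda\sigma_\lambda}. \tag{3.7}$$

*Proof:* Let $h(v)=\min(e^{-\lambda v},e^{(\alpha-\lambda)v})$. By (3.2),

$$w_\alpha=e^{G(\lambda)-\lambda s}\,\nu\big(e^{\lambda R}h(f-s)\big).$$

The integral is at most 2. Since $h(v)\le e^{-\kappa|v|}$, summing (2.7) over unit intervals also bounds it by $C/(\kappa\sigma)$. This proves (3.5).

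If $\lambda$ is adapted, then $h(f-s)\ge h(f-\nu f)$, because $h$ is non-decreasing for $\lambda=0$ and non-increasing for $\lambda=\alpha$. When $\sigma<y_0$, Jensen's inequality bounds the integral below by $\exp(-\alpha\,\nu|f-\nu f|)\ge c$.

When $\sigma\ge y_0$, take $y=\max\{y_0,\min(\sigma,1/\kappa)\}$. On one of $[0,y]$ and $[-y,0]$ we have $h\ge e^{-\kappa y}\ge c$. So (2.8) gives the lower bound $cy/\sigma\ge c/(1+\kappa\sigma)$, proving (3.6).

For (3.7), repeat this last step with $e^{-\lambda v}1_{\{v\ge0\}}$ in place of $h$, and $\lambda$ in place of $\kappa$. ∎

A star will mark a quantity computed for $\bar\mu^{\otimes m}$ in place of $\mu$, where $\bar\mu=m^{-1}\sum\mu_i$. Averaging the laws may increase $\sigma$, and so decrease the factor $(1+\kappa\sigma)^{-1}$. The next lemma shows that any large loss of this kind is repaid in the exponent.

**Lemma 3.3:** *If $f$ is symmetric, then $w_\beta\le Cw_\beta^*$.*

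*Proof:* Choose $\lambda$ adapted to $\beta$ for the i.i.d. law. Put $\nu=\nu^\lambda$ and $D=G^*(\lambda)-G(\lambda)$. Joint convexity of relative entropy gives $mH(\bar\nu|\bar\mu)\le H(\nu|\mu)$. By (3.3) for the i.i.d. law and Lemma 2.3,

$$G^*(\lambda)\ge\lambda\bar\nu^{\otimes m}f-mH(\bar\nu|\bar\mu)\ge G(\lambda)-1.$$

So $D\ge-1$. Next, (3.4) for both laws and Lemma 2.3 for $\mu$ give

$$c\lambda^2(\sigma_\lambda^*)^2\le D+1+C\lambda^2\sigma_\lambda^2.$$

Since $\kappa\le\lambda$, it follows that

$$\frac{1+\kappa\sigma_\lambda^*}{1+\kappa\sigma_\lambda}\le C(1+\sqrt{D+1})\le Ce^D.$$

Now apply (3.5) to $\mu$ and (3.6) to $\bar\mu^{\otimes m}$. ∎

The last lemma of this section serves to remove the smoothing.

**Lemma 3.4:** (i) *For every $s$, $\;w_{2\beta}\le Cp+Cw_\beta^{1+c}$.*

(ii) *There are $c_1,C_1>0$, depending only on $\beta$, such that $w_{2\beta}\le Cp$ whenever $s\le\mu f+c_1\operatorname{Var}_\mu f-C_1$.*

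*Proof:* (i) Put $\gamma=3\beta/2$.

*Case 1: $\nu^\lambda f\ge s$ for some $\lambda\le\gamma$.* The least such $\lambda$ is adapted to $2\beta$, and $\kappa\ge\lambda/3$. If $\sigma_\lambda\ge y_0$, then (3.5) and (3.7) give $w_{2\beta}\le Cp$. Otherwise $G(\lambda)-\lambda s=-H(\nu^\lambda|\mu)\ge-C$ by (3.4). Then (3.6) gives $w_\beta\ge w_{2\beta}\ge c$, and (i) is trivial.

*Case 2: $\nu^\lambda f<s$ for all $\lambda\le\gamma$.* Let $\nu,L,R,\sigma$ correspond to $\lambda=\gamma$, and put $u=s-\nu f>0$. By (3.4),

$$\Gamma:=\gamma s-G(\gamma)=\gamma u+H(\nu|\mu)\le C(u+\sigma^2).$$

By (3.5), $w_{2\beta}\le Ce^{-\Gamma}$. The value $\lambda=\beta$ is adapted to $\beta$, so $w_\beta\ge ce^{G(\beta)-\beta s}$.

Let $\nu'\propto e^{-\theta L}\nu$ with $0<\theta\le\beta$. By (2.5) and (2.6),

$$H(\nu'|\nu)\le C\theta^2\sigma^2,\qquad s-\nu'f\ge u+(c\theta-C\theta^2)\sigma^2.$$

Use (3.3) first at $\beta$ and then at $\gamma$, and take $\theta$ to be a small constant. This gives

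$$\begin{aligned}\beta s-G(\beta)&\le\beta(s-\nu'f)+H(\nu'|\mu)\\&\le\Gamma+2H(\nu'|\nu)-\tfrac\beta2(s-\nu'f)\\&\le\Gamma-c(u+\sigma^2)\le(1-c')\Gamma\end{aligned}$$

for some $c'=c'(\beta)\in(0,1)$. Hence $w_{2\beta}\le Cw_\beta^{1/(1-c')}$.

(ii) Let $L_0$ be the projection under $\mu$, and let $0<\lambda\le\beta$. In (3.3) take $\nu'\propto e^{\theta\lambda L_0}\mu$, with $\theta$ a small constant. By (2.5) and (2.6),

$$G(\lambda)-\lambda\mu f\ge c\lambda^2\sigma_0^2.$$

With (3.4) this gives $\sigma_\lambda\ge c_2\sigma_0$ on $[0,\beta]$. Since $G(\beta)\le\beta\nu^\beta f$, it also gives $\nu^\beta f\ge\mu f+c_1\sigma_0^2$.

By (2.4), $\operatorname{Var}_\mu f\le\sigma_0^2+4\varepsilon^2$. So for $C_1\ge4c_1\varepsilon^2$ we are in Case 1 with $\lambda\le\beta$, and the claim follows if $c_2\sigma_0\ge y_0$. Otherwise $\operatorname{Var}_\mu f\le C$, and for large $C_1$ Chebyshev's inequality gives $p\ge1/2$. ∎

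## 4. COMPARISON OF THE PROBABILITIES OF DEVIATIONS

We now drop the restriction that the interaction be small. Let $X$ and $Y$ be as in Section 1, and let $f\in\mathcal F_n(b)$ with any $b\ge1$. The notation (3.1) is retained, with $\mu$ the law of $X$ and stars referring to $Y$. Constants may now depend on $b$ as well as $\beta$. They never depend on $n$, $f$, $s$ or the laws $\mu_i$.

Fix the integer $q=\max(2,\lceil96b\beta\rceil)$. If all variables outside a block of size $m\le2n/q$ are held fixed, then $f$, as a function of the block, lies in $\mathcal F_m(1/(48\beta))$. So Section 3 applies to it.

**Theorem 1:** *Let $f\in\mathcal F_n(b)$ be symmetric. Let $\psi\ge0$ be non-decreasing, with $\psi(v+u)\le e^{\beta u}\psi(v)$ for all $v$ and all $u\ge0$. Then*

$$E\psi(f(X))\le C(b,\beta)\,E\psi(f(Y)). \tag{4.1}$$

*Proof:* First let $\psi(v)=e^{-\beta(s-v)_+}$, and suppose that $q^2$ divides $n$. Arrange the indices in a $q\times q$ table of cells of equal size.

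Apply Lemma 3.3 to each row in turn, conditionally on the variables outside it. At the cost of a factor $C^q$, every variable now has the average law of its row. Each column contains equally many variables from each row, so its average law is $\bar\mu$. Applying Lemma 3.3 to each column in turn gives (4.1) with the constant $C^{2q}$.

For $n<2q^2$ the claim is trivial, because $f$ has oscillation at most $n$. For other $n$ write $n=n'+l$, where $q^2$ divides $n'$ and $0\le l<q^2$. Fixing the last $l$ variables at arbitrary values changes $\psi(f)$ by a factor at most $e^{\beta l}$, and leaves a symmetric function in $\mathcal F_{n'}(b)$. The average $\mu'$ of the first $n'$ laws satisfies $\mu'\le(n/n')\bar\mu$. Hence $(\mu')^{\otimes n'}\le e^l\bar\mu^{\otimes n'}$, and (4.1) follows from the divisible case.

A general $\psi$ is continuous, and the function

$$\psi(-\infty)+\int e^{-2\beta(s-v)_+}\,d\psi(s)=\int_0^\infty2\beta e^{-2\beta u}\psi(v+u)\,du$$

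lies between $\psi(v)$ and $2\psi(v)$. Integrate the case already proved, with $2\beta$ in place of $\beta$, against $d\psi(s)$. ∎

**Lemma 4.1:** *For $f\in\mathcal F_n(b)$, any product law and any $s$,*

$$w_{2\beta}\le Cp+Cw_\beta^{1+c},\qquad\text{where }0<c\le1.$$

*Proof:* If $n<q$, the oscillation of $f$ is at most $q$, and $w_{2\beta}\le e^{\beta q}w_\beta^2$. Otherwise split the indices into $q$ non-empty blocks of size at most $2n/q$.

Let $W_k$ be the conditional expectation of $e^{-\beta(s-f)_+}$ given the variables outside block $k$. Put $\tau=w_\beta^{1/(2q)}$ and $A_k=\{W_k>\tau\}$. Lemma 3.4(i), applied conditionally, gives

$$E\big(e^{-2\beta(s-f)_+};\ A_k^c\big)\le Cp+C\tau^cw_\beta. \tag{4.2}$$

The event $A_k$ does not depend on block $k$. The Loomis–Whitney inequality for product measures (Finner, 1992) therefore gives $P(\cap_k A_k)^{q-1}\le\prod_k P(A_k)$. As $P(A_k)\le w_\beta/\tau$, we obtain

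$$P(\cap_k A_k)\le w_\beta^{1+1/(2q-2)}.$$

Add this to the $q$ inequalities (4.2). ∎

**Theorem 2:** *Let $f\in\mathcal F_n(b)$ be symmetric.*

(i) *For each $\beta>0$ there are $\eta\in(0,1)$ and $C$, depending only on $b$ and $\beta$, such that*

$$P(f(X)\ge s)\le C\,P(f(Y)\ge s) \tag{4.3}$$

*at every level $s$ satisfying*

$$P(f(Y)\ge s-u)\le e^{\beta u}\,P(f(Y)\ge s)^{1-\eta}\quad\text{for all }u\ge0. \tag{4.4}$$

(ii) *There are $c_1,C_1,C>0$, depending only on $b$, such that (4.3) holds for all*

$$s\le Ef(Y)+c_1\operatorname{Var}f(Y)-C_1.$$

*Proof:* (i) Apply Theorem 1 with $4\beta$ and Lemma 4.1 with $2\beta$ in place of $\beta$. For every $s$ they give

$$p\le w_{4\beta}\le Cw_{4\beta}^*\le Cp^*+C(w_{2\beta}^*)^{1+c}.$$

By (3.1), condition (4.4) implies $w_{2\beta}^*\le2(p^*)^{1-\eta}$. Take $\eta=c/(1+c)$.

(ii) Take $\beta=1/(48b)$, so that Section 3 applies to the whole sample. Theorem 1 and Lemma 3.4(ii) give $p\le w_{2\beta}\le Cw_{2\beta}^*\le Cp^*$. ∎

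The choice $f=(n/r)U_n$, $s=na/r$ gives the statement (1.1)–(1.2). Lower tails are covered by applying the theorem to $-f$.

**Corollary:** *Let $r$ be fixed and $0\le\phi\le1$. The kernel and the laws may depend on $n$.*

(i) *Suppose $-n^{-1}\log P_n^*(\cdot)$ converges to a non-decreasing function $I$ at its points of continuity. Then $P_n(a)=O(P_n^*(a))$ at every $a$ where $0<I(a)<\infty$ and $I$ has a finite derivative. In particular this holds at almost every $a$ with $0<I(a)<\infty$.*

(ii) *Let $\zeta=\operatorname{Var}E(\phi(Y_1,\dots,Y_r)\mid Y_1)$. With constants depending only on $r$, inequality (1.1) holds for all $a\le EU_n(Y)+c\zeta-C/n$.*

*Proof:* (i) There is $\beta>0$ with $I(a)-I(a-u)\le\beta u$ for all $u\ge0$. Let $\eta$ be the corresponding constant in (1.2). Choose a finite grid of continuity points, of mesh at most $\delta$, running from a negative number to $a$. By monotonicity, and since $P_n^*=1$ at negative levels,

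$$P_n^*(a-u)\le\exp\{-nI(a)+\beta nu+(\beta+1)\delta n\}$$

for all large $n$ and all $u\ge0$. If $(\beta+1)\delta<\eta I(a)$, then (1.2) follows for large $n$. The last assertion is Lebesgue's theorem on monotone functions.

(ii) The variance of $(n/r)U_n(Y)$ is at least that of its projection, which is $n\zeta$. Apply Theorem 2(ii). ∎

Suppose the sample space is Polish and $\phi$ and $\bar\mu$ do not depend on $n$. Then the hypothesis of (i) holds by the i.i.d. large deviation principle (Eichelsbacher and Schmock, 2002), with $I(a)=\inf\{H(\nu|\bar\mu):\nu^{\otimes r}\phi\ge a\}$.

## 5. TWO INEQUALITIES WITH EXPLICIT CONSTANTS

The results of this section need no condition on the level. They rest on the following representation, modelled on Hoeffding's (1963) comparison of sampling with and without replacement.

Generate $Y$ by drawing independent uniform labels $J_1,\dots,J_n$ from $\{1,\dots,n\}$, and then drawing $Y_k$ from $\mu_{J_k}$. Let $\mathcal P$ be the partition of the indices into classes of equal labels. For a permutation $\pi$ put

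$$P_\pi=\bigotimes_k\mu_{\pi(k)},\qquad P_{\pi,\mathcal P}=\bigotimes_{B\in\mathcal P}\Big(\frac1{|B|}\sum_{k\in B}\mu_{\pi(k)}^{\otimes B}\Big). \tag{5.1}$$

The average of $P_{\pi,\mathcal P}$ over $\pi$ is the law of $Y$ given $\mathcal P$, since both assign uniformly distributed distinct labels to the classes. A symmetric function has the same distribution under $P_\pi$ as at $X$.

**Theorem 3:** *Let $\phi\ge0$ be any symmetric kernel, bounded or not, and let $\rho=n(n-1)\cdots(n-r+1)/n^r$. For all $t\ge0$,*

$$Ee^{t\rho U_n(X)}\le Ee^{tU_n(Y)}.$$

*The factor $\rho$ cannot be increased.*

*Proof:* Let $U^{\mathcal P}\le U_n$ retain only the terms whose indices lie in different classes. With the variables outside a class $B$ fixed, $U^{\mathcal P}$ is a constant plus $\sum_{k\in B}g(x_k)$, for a single function $g$. The inequality of the arithmetic and geometric means gives

$$\prod_{k\in B}\mu_{\pi(k)}(e^{tg})\le\frac1{|B|}\sum_{k\in B}\big(\mu_{\pi(k)}(e^{tg})\big)^{|B|}.$$

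Treating the classes in turn, we get $P_\pi(e^{tU^{\mathcal P}})\le P_{\pi,\mathcal P}(e^{tU_n})$. The mean of $U^{\mathcal P}(x)$ over $\mathcal P$ is $\rho U_n(x)$. Average over $\mathcal P$ and $\pi$, and apply Jensen's inequality on the left.

For sharpness take $\mu_i=\delta_i$, and let $\phi$ be the indicator that its arguments are distinct. Then $U_n(X)=1$ and $EU_n(Y)=\rho$. Let $t\downarrow0$. ∎

**Theorem 4:** *Let $f\in\mathcal F_n(b)$ be symmetric, and let $p=P(f(X)\ge s)>0$. Then*

$$p\le15\,P\Big(f(Y)\ge s-3b-\sqrt{2n\log(2+\log(1/p))}\Big).$$

For a bounded kernel and $p=e^{-O(n)}$, the shift in the level of $U_n$ is $O(\sqrt{(\log n)/n})$.

*Proof:* Since $E\sum_B|B|^2=2n-1$, we have $\sum_B|B|^2\le4n$ with probability at least $1/2$. Fix such a partition and a permutation $\pi$. The law $Q=P_\pi(\,\cdot\mid f\ge s)$ has entropy $\ell=\log(1/p)$ relative to $P_\pi$.

Pass from $P_\pi$ to $P_{\pi,\mathcal P}$ one class at a time, modifying $Q$ as well. Let $\omega$ be the current conditional law of the variables in $B$ given the others, with marginals $\omega_k$. Replace it by $\omega'=|B|^{-1}\sum_{k\in B}\omega_k^{\otimes B}$. By convexity and superadditivity,

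$$H\Big(\omega'\,\Big|\,|B|^{-1}\sum_{k\in B}\mu_{\pi(k)}^{\otimes B}\Big)\le\sum_{k\in B}H(\omega_k|\mu_{\pi(k)})\le H\Big(\omega\,\Big|\bigotimes_{k\in B}\mu_{\pi(k)}\Big).$$

By the chain rule, the final law $Q'$ satisfies $H(Q'|P_{\pi,\mathcal P})\le\ell$.

Hold the variables outside $B$ fixed and telescope from a constant configuration on $B$. By (2.1) and symmetry, $f$ is within $\binom{|B|}2b/n$ of a constant plus $\sum_{k\in B}g(x_k)$, where $g$ has oscillation at most 1. This sum has the same mean under $\omega$ and $\omega'$. Hoeffding's lemma for $\omega'$ and Jensen's inequality for $\omega$ give, for $t\ge0$,

$$\omega'(e^{-tf})\le\exp\{t^2|B|^2/8+tb|B|(|B|-1)/n\}\;\omega(e^{-tf}).$$

Hence $Q'(e^{-t(f-s)})\le\exp(t^2n/2+3tb)$. By Markov's inequality the event

$$A=\{f\ge s-3b-\sqrt{2n\log(\ell+2)}\}$$

has $Q'(A)\ge(\ell+1)/(\ell+2)$.

Finally, $Q'(A)\log(1/P_{\pi,\mathcal P}(A))\le\ell+\log2$. Therefore $P_{\pi,\mathcal P}(A)\ge e^{-2}p$. Average over $\pi$ and $\mathcal P$, and note that $2e^2<15$. ∎

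*Comment 1:* The constant in (1.1) cannot be $1+o(1)$, and cannot be independent of $\beta$, even for sums. Fix a rational $\tau=\tanh(\lambda/2)\in(0,1)$. Let half of the $X_i$ vanish, and let the others be $\pm1$ with mean $-\tau$. Then $Ee^{\lambda X_i}=1$ for every $i$.

Under the conjugate laws both $\sum X_i$ and $\sum Y_i$ have mean $n\tau/2$. Their variances are $n(1-\tau^2)/2$ and $n(1-\tau^2/2)/2$, and their spans are 2 and 1. Along even $n$ with $n(1-\tau)/4$ an integer, the local limit theorem gives

$$\frac{P(\sum X_i\ge n\tau/2)}{P(\sum Y_i\ge n\tau/2)}\to(1+\tau)\sqrt{\frac{1-\tau^2/2}{1-\tau^2}}.$$

The limit exceeds 1, and it is unbounded as the slope $\lambda$ of the exponent tends to infinity.

*Comment 2:* Some condition on the level is needed in (1.1). For $\mu_i=\delta_i$ and $\phi=1_{\{x\ne y\}}$ one has $P_n(1)=1$ and $P_n^*(1)=n!/n^n$. Nor can the bound on second differences be dropped. For the same laws, the number of distinct observations has first differences at most 1. It equals $n$ at $X$, and it is concentrated near $(1-e^{-1})n$ at $Y$.

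*Comment 3:* The tail comparisons above require a bounded kernel. We do not know whether Corollary (i) extends to kernels with exponential moments, the setting in which Dasgupta posed his question. It also remains open whether the shift in Theorem 4 can be reduced to a constant depending only on $b$.

## REFERENCES

- BHATTACHARYA, S., DEB, N. and MUKHERJEE, S. (2022): LDP for inhomogeneous U-statistics. arXiv:2212.03944.
- BOBKOV, S. G., GÖTZE, F. and SAMBALE, H. (2019): Higher order concentration of measure. *Commun. Contemp. Math.*, 21, 1850043.
- BOLTHAUSEN, E. (1986): Laplace approximations for sums of independent random vectors. *Probab. Theory Related Fields*, 72, 305–318.
- BRETAGNOLLE, J. (1981): Statistique de Kolmogorov–Smirnov pour un échantillon non équiréparti. *Colloq. Internat. CNRS*, 307, 39–44.
- CHATTERJEE, S. and DEMBO, A. (2016): Nonlinear large deviations. *Adv. Math.*, 299, 396–450.
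- CHEN, L. H. Y. and SHAO, Q.-M. (2007): Normal approximation for nonlinear statistics using a concentration inequality approach. *Bernoulli*, 13, 581–599.
- DASGUPTA, R. (1984): On large deviation probabilities of U-statistics in non i.i.d. case. *Sankhyā*, Ser. A, 46, 110–116.
- EICHELSBACHER, P. and LÖWE, M. (1995): A large deviation principle for m-variate von Mises-statistics and U-statistics. *J. Theoret. Probab.*, 8, 807–824.
- EICHELSBACHER, P. and SCHMOCK, U. (2002): Large deviations of U-empirical measures in strong topologies and applications. *Ann. Inst. H. Poincaré Probab. Statist.*, 38, 779–797.
- FINNER, H. (1992): A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.*, 20, 1893–1901.
- HAN, Y. and NILES-WEED, J. (2024): Approximate independence of permutation mixtures. arXiv:2408.09341.
- HOEFFDING, W. (1956): On the distribution of the number of successes in independent trials. *Ann. Math. Statist.*, 27, 713–721.
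- HOEFFDING, W. (1963): Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.*, 58, 13–30.
- MAURER, A. (2019): A Bernstein-type inequality for functions of bounded interaction. *Bernoulli*, 25, 1451–1471.
- NIKITIN, YA. YU. and PONIKAROV, E. V. (1999): Rough large deviation asymptotics of Chernoff type for von Mises functionals and U-statistics. *Proc. St. Petersburg Math. Soc.*, 7, 124–167.
- RIO, E. (2009): Moment inequalities for sums of dependent random variables under projective conditions. *J. Theoret. Probab.*, 22, 146–163.
- SEN, P. K. (1969): On a robustness property of a class of nonparametric tests based on U-statistics. *Calcutta Statist. Assoc. Bull.*, 18, 51–60.
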